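\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pz}{\mathbb{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hk}{\mathsf{p}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{Linear-Quadratic Mean Field Games on Hybrid Nearest-Neighbor and Random Networks: Sharp Convergence Rates for Arbitrary Out-Degrees}
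\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the equilibrium of a linear-quadratic mean field game on a hybrid network approaches its continuum limit. The $N$ nodes lie on a compact $p$-dimensional Riemannian manifold, and each carries an infinite population. They interact through randomly sampled long-range links and through a diffusively scaled local graph that satisfies two moment conditions. Suppose that the local graph has nearest-neighbor range, that the initial state and the sampling kernel have two derivatives in $L^s$ with $s\ge2$ and $s>p/2$, and that the horizon lies outside a locally finite set. Then the $L^2$ error of the state is $\mathcal O(N^{-1/p}+(N\bar d)^{-1/2})$ in probability, where $\bar d$ is the harmonic mean of the out-degrees. The dimension and the out-degrees are arbitrary, so one long-range link per node suffices. A matching lower bound holds when the kernel is bounded below and the limit is non-degenerate. The earlier rates for this model were $(\log N)^{-1/2}$ for logarithmic degrees and at best $N^{-2/(5p)}$ for dense networks, both for short horizons and $p\le3$.
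\end{abstract}

\section{Introduction}

Mean Field Game (MFG) theory \cite{HMC,LL} describes the equilibria of large populations through a representative agent and a consistency condition. Graphon MFGs \cite{CH} extend it to dense heterogeneous networks. In the linear-quadratic case, convergence rates on sampled graphs are obtained in \cite{ACL,GCH,NT1}.

When degrees stay bounded, an agent averages over only a few neighbors, and equilibria generally depend on the local structure of the graph \cite{LS,NT2}. Diffusively scaled nearest-neighbor coupling leads instead to a Laplacian in the limit. Huang and Caines \cite{HC} prove an $\epsilon$-Nash theorem for such Laplexion games on rings and two-dimensional tori, without long-range links.

Zhang \cite{Z} combined the two types of interaction on a compact $p$-dimensional manifold. Each of $N$ nodes is coupled to its geometric neighbors by a graph Laplacian, and node $q$ is also coupled to $d_q$ nodes sampled from a kernel $K$. The main result there, \cite[Theorem 2]{Z}, is the closest to ours. It bounds the $L^2$ distance between the network state and the solution of a forward-backward PDE system, for $p\le3$, short horizons, and comparable out-degrees of order at least $\log N$. In the sparse regime its rate is the sampling error $d_{\min}^{-1/2}$ of a single node.

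This paper shows that the sampling error of the state is much smaller, because local diffusion averages the links of many nodes. Let $\bar d$ be the harmonic mean of the out-degrees. Under the hypotheses of \cite{Z} on the dimension, the local graph and the data, Theorem \ref{thm:main} bounds the error by
\[
C\Big(N^{-1/p}+\sqrt{\ln(2/\delta)/(N\bar d)}\Big)
\]
with probability at least $1-\delta$, for large $N$ and $\delta\ge2e^{-c_*N\bar d}$. It allows all out-degrees $d_q\ge1$ and every horizon at which the limit system is uniquely solvable. The remaining horizons form a locally finite set (Theorem \ref{thm:limit}). At a fixed confidence level the rates compare as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
Out-degrees & \cite{Z}, $p\le3$ & Here, $p=1$ & Here, $p=2,3$\\
\midrule
$\Theta(1)$ & not covered & $N^{-1/2}$ & $N^{-1/p}$\\
$\Theta(\log N)$ & $(\log N)^{-1/2}$ & $(N\log N)^{-1/2}$ & $N^{-1/p}$\\
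$\Theta(N)$ & $N^{-2/(5p)}$ at best & $N^{-1}$ & $N^{-1/p}$\\
\bottomrule
\end{tabular}
\end{center}

For kernels bounded below and non-degenerate limits, Theorem \ref{thm:lower} shows that these rates are exact. If moreover $\bar d=\mathcal O(d_{\min})$, the dependence on $\delta$ is optimal too. The rate $N^{-1/p}$ persists for $p\ge4$ when the data have two derivatives in $L^s$ with $s>p/2$. Theorem \ref{thm:main} also gives unique solvability of the network system with high probability, a uniform bound for data with bounded Laplacian, and slower rates for wider local graphs, which exist on every compact manifold.

Several earlier ideas enter the analysis. Random shortcuts are replaced formally by their mean in \cite{IS,KHK}. Rigorous limits are known for dense small-world graphs \cite{Med} and for static spring networks with random long-range bonds \cite{DHH}. Our central estimate says that the sampling noise is small when placed between two smoothing operators. This principle, and the special role of $p\le3$, come from homogenization with random potentials \cite{Bal,FOP}. As in \cite{Z}, we use Pinelis' concentration inequalities \cite{Pin}. The smoothing comes from an on-diagonal bound for the graph heat kernel. Such bounds are known for random geometric graphs \cite{RR}. We derive one from the moment conditions, by a self-improving argument in the spirit of \cite{Bol}. Graph and manifold semigroups are also compared through heat smoothing in \cite{CW}, and our stability proof uses the classical approximate inverse for discretized integral equations \cite{Ans}.

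Sections \ref{sec:prelim} and \ref{sec:graph} fix the notation and the network. Section \ref{sec:game} recalls the game and solves the limit system. Section \ref{sec:error} proves the upper bounds and Section \ref{sec:lower} the lower bounds. The estimates on the heat semigroups and on the sampling matrix are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\M,g)$ is a smooth, compact, connected Riemannian manifold of dimension $p\ge1$, with no boundary and volume one. We write $d_g$ for the distance, $V_g$ for the volume measure, $\Delta_g$ for the Laplace--Beltrami operator and $\|\cdot\|_\rho$ for the norm of $L^\rho(\M)$. For a path $y=(y_t)_{t\in[0,T]}$, put $\nn{y}_\rho\triangleq\sup_t\|y_t\|_\rho$.

Fix $s\in[2,\infty]$ with $s>p/2$, and define
\[
W_s\triangleq\{f\in L^s:\Delta_gf\in L^s\},\qquad \|f\|_{W_s}\triangleq\|f\|_s+\|\Delta_gf\|_s .
\]
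For $s=2$ this is the Sobolev space $H^2$. By elliptic regularity and the Rellich--Kondrachov theorem, $W_s$ embeds compactly in $C(\M)$, and we always use continuous representatives. Let $\W$ be the space of paths $f\in C([0,T];H^2)$ with $\|f\|_\W\triangleq\sup_t\|f_t\|_{W_s}<\infty$. By the compact embedding, these paths are continuous in $C(\M)$.

The letter $C$ denotes positive constants that may change from line to line. They may depend on $\M$, $T$, $s$, the coefficients and data of the game, and the constants in the assumptions. They never depend on $N$, the out-degrees or the confidence level $\delta$. The same holds for the threshold in ``for large $N$'', unless stated otherwise. We write $x\asymp y$ if $C^{-1}y\le x\le Cy$.

Fix $\gamma>0$. Let $S(t)\triangleq e^{t\gamma\Delta_g/2}$, with kernel $\hk_t(\alpha,\beta)$. It is a contraction on every $L^\rho$ and on $W_s$. For all $t>0$ and $0\le k\le3$,
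\begin{equation}\label{eq:gauss}
\hk_t(\alpha,\beta)\ge\frac{e^{-Cd_g(\alpha,\beta)^2/t}}{C(t\wedge1)^{p/2}},\qquad
|\nabla_\alpha^k\hk_t(\alpha,\beta)|\le\frac{Ce^{-d_g(\alpha,\beta)^2/(Ct)}}{(t\wedge1)^{(p+k)/2}} .
\end{equation}
For $t\le1$ this combines the Gaussian bounds of \cite{LY} with the estimate $|\nabla^k\log\hk_t|\le C(d_g/t+t^{-1/2})^k$, $k\ge1$, of \cite{Hsu}. For $t\ge1$ it follows from the semigroup property.

Let $h\in(0,1]$ and $d_g(\alpha,\alpha')\le2h$. Then $d_g(\alpha',\beta)^2\ge\frac12d_g(\alpha,\beta)^2-4h^2$. Hence \eqref{eq:gauss} gives constants $C$ and $\Gamma\ge2$, independent of $h$, such that
\begin{align}
|\nabla^k\hk_t(\alpha',\beta)|&\le C(t\wedge1)^{-k/2}\,\hk_{\Gamma t}(\alpha,\beta), && t\ge h^2,\ 0\le k\le3,\label{eq:large}\\
\hk_t(\alpha',\beta)&\le C(h^2/t)^{p/2}\,\hk_{\Gamma h^2}(\alpha,\beta), && t\le h^2.\label{eq:small}
\end{align}

\section{Random Graph Model}\label{sec:graph}

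The network is that of \cite{Z}, and $N$ ranges over an infinite set of integers.

\subsection{Local Graph Interaction}

Partition $\M$ into measurable cells $A_1,\dots,A_N$ of volume $1/N$ and maximal diameter $\delta_N$. Node $q$ sits at a point $\alpha_q\in A_q$. \emph{A vector $v\in\R^N$ is always identified with the step function $\sum_qv_q\mathbf 1_{A_q}$.} Thus $\|v\|_2^2=N^{-1}\sum_qv_q^2$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. For continuous $f$, put $P_Nf\triangleq(f(\alpha_q))_q$.

Given a radius $r_N$ and a fixed constant $C_w>0$, define
\[
\mathcal N_i\triangleq\{j\ne i:d_g(\alpha_i,\alpha_j)\le r_N\},\qquad Q_{ij}\triangleq\frac{\mathbf 1_{\{j\in\mathcal N_i\}}}{|\mathcal N_i|},\qquad w_N\triangleq C_wr_N^{-2}.
\]
The graph Laplacian is $\mathbb T_N\triangleq w_N(Q-I)$. Let $v_{ij}\triangleq\exp_{\alpha_i}^{-1}(\alpha_j)$ for $j\in\mathcal N_i$, and let
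\[
h\triangleq\max\{r_N,\delta_N\}.
\]

\begin{assumption}\label{as:local}
The sets $\mathcal N_i$ are nonempty, $\delta_N=\mathcal O(N^{-1/p})$, and $r_N\ln N\to0$. There is a constant $C_u$ such that for every $N$ and $i$,
\[
\Big\|w_N\sum_{j\in\mathcal N_i}Q_{ij}v_{ij}\Big\|\le C_ur_N,\qquad
\Big\|w_N\sum_{j\in\mathcal N_i}Q_{ij}v_{ij}v_{ij}^\top-I_p\Big\|\le C_ur_N .
\]
\end{assumption}

Since the cells have volume $1/N$, we have $\delta_N\asymp N^{-1/p}$. The local graph has \emph{nearest-neighbor range} if $r_N=\mathcal O(N^{-1/p})$, so that $h\asymp N^{-1/p}$. This case is \cite[Assumption 1]{Z}.

\begin{remark}\label{rem:examples}
The cubic grid on the flat torus, with $r_N=N^{-1/p}$ and $C_w=p$, satisfies Assumption \ref{as:local} and has nearest-neighbor range.

Wider radii give examples on every $\M$. Take partitions with $\delta_N=\mathcal O(N^{-1/p})$, which exist by \cite{GL}, and put $r_N=N^{-1/(3p)}$ and $C_w=p+2$. The union of the cells of $\mathcal N_i$ differs from the ball $B(\alpha_i,r_N)$ by a fraction $\mathcal O(\delta_N/r_N)$ of its volume. So the averages of $v_{ij}$ and $v_{ij}v_{ij}^\top$ differ from the averages over the ball by $\mathcal O(\delta_N)$ and $\mathcal O(r_N\delta_N)$. In normal coordinates the latter averages are $\mathcal O(r_N^3)$ and $r_N^2I_p/(p+2)+\mathcal O(r_N^4)$. Both moment conditions follow from $\delta_N=\mathcal O(r_N^3)$.
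\end{remark}

We record two consequences of Assumption \ref{as:local}. The first is
\begin{equation}\label{eq:degree}
|\mathcal N_i|\asymp Nh^p .
\end{equation}
The upper bound holds because the cells of $\mathcal N_i$ lie in $B(\alpha_i,2h)$. If $r_N\ge2\delta_N$, the cells of $\mathcal N_i\cup\{i\}$ cover $B(\alpha_i,r_N/2)$, which gives the lower bound. Otherwise $Nh^p\le C\le C|\mathcal N_i|$.

Put $\pi_i\triangleq N|\mathcal N_i|/\sum_j|\mathcal N_j|$. Then $\pi_i\asymp1$, and $\pi_iQ_{ij}$ is symmetric. The stochastic matrices $S_N(t)\triangleq e^{t\gamma\mathbb T_N}$ are therefore self-adjoint for the weight $\pi$, and
\begin{equation}\label{eq:contract}
\sum_iS_N(t)_{ij}\le C,\qquad \|S_N(t)v\|_\rho\le C\|v\|_\rho\quad(1\le\rho\le\infty).
\end{equation}

The second consequence concerns the residual $\mathcal R_N\triangleq\gamma(\mathbb T_NP_N-\frac12P_N\Delta_g)$. For smooth $\psi$, Taylor's formula along geodesics and Duhamel's formula give
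\begin{gather}
|(\mathcal R_N\psi)_q|\le Ch\sum_{k=1}^3\sup_{B(\alpha_q,h)}|\nabla^k\psi|,\label{eq:taylor}\\
S_N(t)P_N\psi-P_NS(t)\psi=\int_0^tS_N(t-u)\mathcal R_NS(u)\psi\diff u.\label{eq:duhamel}
\end{gather}

\subsection{Global Directed Graph Interaction}

Let $K\ge0$ be a measurable kernel with $\int K(\alpha,\beta)\diff V_g(\beta)=1$ for all $\alpha$. Put $(\G f)(\alpha)\triangleq\int K(\alpha,\beta)f(\beta)\diff V_g(\beta)$. The next assumption also covers the initial state $\bar{\mathbf x}_0$ of the game.

\begin{assumption}\label{as:data}
$\sup_\beta\|K(\cdot,\beta)\|_{W_s}<\infty$ and $\bar{\mathbf x}_0\in W_s$.
\end{assumption}

For $p\le3$ one may take $s=2$, which gives the $H^2$ hypotheses of \cite{Z}. Under Assumption \ref{as:data}, $K$ is bounded and $\G$ is bounded from $L^1$ to $W_s$. The stochastic matrix
\[
G^{[N]}_{qk}\triangleq\int_{A_k}K(\alpha_q,\beta)\diff V_g(\beta)\le C/N
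\]
satisfies $G^{[N]}v=P_N\G v$.

Let $d_1,\dots,d_N$ be \emph{arbitrary} positive integers. The links $L^q_l$, $1\le l\le d_q$, $1\le q\le N$, are independent, with $\Pz(L_l^q=k)=G^{[N]}_{qk}$. Define
\[
(Mv)_q\triangleq\frac1{d_q}\sum_{l=1}^{d_q}v_{L_l^q},\qquad D\triangleq M-G^{[N]},\qquad \bar d\triangleq\Big(\frac1N\sum_q\frac1{d_q}\Big)^{-1},\qquad d_{\min}\triangleq\min_qd_q .
\]
The matrix $M$ is stochastic and $\E D=0$. Below, $\Pz$ and $\E$ refer to the links only.

\section{LQG Hybrid Graph Mean Field Games}\label{sec:game}

\subsection{Model Setup}

As in \cite[Theorem 2]{Z}, each node carries an infinite cluster of agents. Let $x_t\in\R^N$ be the vector of cluster means. Given the links, an agent at node $q$ controls
\[
\mathrm dX_t=\big(aX_t+bu_t+c(Mx_t)_q+\gamma(\mathbb T_Nx_t)_q\big)\diff t+\sigma\diff w_t,
\]
where $w$ is its own Wiener process. It minimizes the expectation of
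\[
\int_0^T\big(q_0(X_t-\phi_t^q)^2+ru_t^2\big)\diff t+q_T(X_T-\phi^q_T)^2,\qquad \phi_t^q\triangleq H(Mx_t)_q+\eta .
\]
Here $q_0,q_T\ge0$ and $r>0$, while $a,b,c,\sigma,H,\eta$ are real. Put $\kappa\triangleq b^2/r$. The \emph{network system} is
\begin{equation}\label{eq:network}
\left\{\begin{aligned}
\dot x_t&=(a+cM+\gamma\mathbb T_N)x_t-\kappa\theta_t,& x_0&=P_N\bar{\mathbf x}_0,\\
-\dot\theta_t&=a\theta_t+q_0(x_t-HMx_t-\eta\mathbf 1),&\theta_T&=q_T(x_T-HMx_T-\eta\mathbf 1).
\end{aligned}\right.
\end{equation}
By \cite[Lemma 2]{Z}, a solution yields the equilibrium control $u_t=-\frac br(\Pi_t(X_t-x_t^q)+\theta_t^q)$, where $-\dot\Pi=2a\Pi-\kappa\Pi^2+q_0$ and $\Pi_T=q_T$.

\subsection{Continuum Limit Dynamics}

The \emph{limit system} of \cite{Z} is
\begin{equation}\label{eq:limit}
\left\{\begin{aligned}
\dot\m_t&=(a+c\G+\tfrac\gamma2\Delta_g)\m_t-\kappa\Theta_t,&\m_0&=\bar{\mathbf x}_0,\\
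-\dot\Theta_t&=a\Theta_t+q_0(\m_t-H\G\m_t-\eta\mathbf 1),&\Theta_T&=q_T(\m_T-H\G\m_T-\eta\mathbf 1).
\end{aligned}\right.
\end{equation}
Solutions are mild solutions in $\mathbf X\triangleq C([0,T];L^2)$. To eliminate the adjoint variables, define
\[
(\Lambda y)_t\triangleq q_Te^{a(T-t)}y_T+q_0\int_t^Te^{a(u-t)}y_u\diff u,\qquad \cU\triangleq a-\kappa\Lambda,\qquad \cV\triangleq c+\kappa H\Lambda .
\]
These operators act on time only. They commute with spatial operators and are bounded in all our path norms. Further define
\begin{align*}
(\cJ y)_t&\triangleq\int_0^tS(u)y_{t-u}\diff u,&\cB&\triangleq\cJ(\cU+\cV\G),\\
(\cJ_Ny)_t&\triangleq\int_0^tS_N(u)y_{t-u}\diff u,&\cB_N&\triangleq\cJ_N(\cU+\cV G^{[N]}).
\end{align*}
The backward equations are equivalent to $\Theta=\Lambda(\m-H\G\m-\eta\mathbf 1)$ and $\theta=\Lambda(x-HMx-\eta\mathbf 1)$. Hence \eqref{eq:limit} and \eqref{eq:network} are equivalent to
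\begin{equation}\label{eq:fixed}
\m=f^0+\cB\m\qquad\text{and}\qquad x=f^N+\cJ_N(\cU+\cV M)x,
\end{equation}
where $f_t^0\triangleq S(t)\bar{\mathbf x}_0+\chi_t\mathbf 1$, $f^N_t\triangleq S_N(t)P_N\bar{\mathbf x}_0+\chi_t\mathbf 1$ and $\chi_t\triangleq\kappa\eta\int_0^t(\Lambda1)_u\diff u$.

\begin{definition}
A horizon $T$ is \emph{regular} if \eqref{eq:limit} with $\bar{\mathbf x}_0=0$ and $\eta=0$ has only the zero solution.
\end{definition}

\begin{theorem}\label{thm:limit}
Let Assumption \ref{as:data} hold. Every bounded interval contains at most finitely many horizons that are not regular. If $T$ is regular, then $I-\cB$ has a bounded inverse on $\mathbf X$ and on $\W$. In particular \eqref{eq:limit} then has a unique solution, and $\m\in\W$.
\end{theorem}

\begin{proof}
Rescale time to $[0,1]$, complexify, and let $\operatorname{Re}T>0$. On the span of the eigenfunctions of $-\Delta_g$ with eigenvalue at most $\lambda$, the operator $\cJ$ is entire in $T$, and it is compact by the Arzel\`a--Ascoli theorem. On the orthogonal complement its norm is at most $2|T|/(\gamma\lambda\operatorname{Re}T)$. Also $\Lambda$ is entire in $T$. Letting $\lambda\to\infty$ shows that $\cB$ is a holomorphic family of compact operators.

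The analytic Fredholm theorem \cite{Ste} states that, for such a family on a connected domain, $I-\cB$ is invertible either nowhere or outside a set with no accumulation point in the domain. Since $\|\cB\|<1$ for all small real $T>0$, the first claim follows. Invertibility on $\mathbf X$ at a regular horizon is the Fredholm alternative.

Now let $y=f+\cB y$ with $f\in\W$, and put $f'\triangleq f+\cJ\cV\G y$. Since $\nn y_2\le C\|f\|_\W$, we have $\|f'\|_\W\le C\|f\|_\W$. For every $k$,
\[
y=\sum_{j=0}^{k-1}(\cJ\cU)^jf'+(\cJ\cU)^ky .
\]
The operator $\cJ\cU$ is bounded on $\W$. It is also bounded from $C([0,T];H^j)$ to $C([0,T];H^{j+1})$, because $\|S(t)\|_{H^j\to H^{j+1}}\le Ct^{-1/2}$. For $k>2+p/2$ we have $H^k\hookrightarrow W_s$, so $\|y\|_\W\le C\|f\|_\W$. Finally, $f^0\in\W$.
\end{proof}

\begin{remark}
Some horizons must be excluded. Take $a=c=q_T=0$, $\kappa=q_0=1$, $H=2$ and $T=\pi/2$. Then the spatially constant pair $(\sin t,-\cos t)$ solves the homogeneous versions of both \eqref{eq:limit} and \eqref{eq:network}, whatever the links.
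\end{remark}

\section{Error Analysis for Arbitrary Out-Degrees}\label{sec:error}

From now on, Assumptions \ref{as:local} and \ref{as:data} hold and $N$ is large. The tracking error is $\e_t^N\triangleq x_t-\m_t$, as in \cite{Z}. We begin with two properties of the local graph.

\begin{lemma}\label{lem:kernel}
For $h\le t\le T$ and all $i,j$, we have $S_N(t)_{ij}\le CN^{-1}t^{-p/2}$. Consequently
\begin{equation}\label{eq:ultra}
\|S_N(t)v\|_\infty\le Ct^{-p/(2\rho)}\|v\|_\rho,\qquad 1\le\rho<\infty .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

\begin{lemma}\label{lem:consistency}
For $f\in W_s$ and $0\le t\le T$,
\[
\|f-P_Nf\|_s+\|S_N(t)P_Nf-P_NS(t)f\|_s\le Ch\|f\|_{W_s}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:consistency}.
\end{proof}

Observe that
\[
\cB_NP_N-P_N\cB=(\cJ_NP_N-P_N\cJ)(\cU+\cV\G)+\cJ_N\cV P_N\G(P_N-I).
\]
Therefore Lemma \ref{lem:consistency} gives, for $f\in\W$,
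\begin{equation}\label{eq:commute}
\nn{(\cJ_NP_N-P_N\cJ)f}_s+\nn{(\cB_NP_N-P_N\cB)f}_s\le Ch\|f\|_\W .
\end{equation}

Next we treat the network with $M$ replaced by its mean. Let $\mathbf X_N\triangleq C([0,T];\R^N)$. Since $\cJ_N$ is compact on $\mathbf X_N$, the operator $I-\cJ_NL$ is invertible, for any bounded $L$, as soon as it is injective or surjective.

\begin{lemma}\label{lem:stable}
Let $T$ be regular. Then $I-\cB_N$ is invertible on $\mathbf X_N$, and
\[
\nn{(I-\cB_N)^{-1}f}_\rho\le C\nn f_\rho,\qquad 2\le\rho\le\infty .
\]
The deterministic path $\hat x\triangleq(I-\cB_N)^{-1}f^N$ satisfies $\nn{\hat x}_\infty\le C$ and $\nn{\hat x-\m}_s\le Ch$.
\end{lemma}

\begin{proof}
\emph{Step 1: no global coupling.} Suppose that $y=\cJ_N(\cU y+F)$. Expand $y$ and $F$ in a $\pi$-orthonormal eigenbasis of $-\gamma\mathbb T_N$. The coordinate with eigenvalue $\mu\ge0$, still denoted $y$, solves
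\[
\dot y=(a-\mu)y-\kappa\Lambda y+F,\qquad y_0=0 .
\]
Let $\Pi^\mu$ solve $-\dot\Pi^\mu=(2a-\mu)\Pi^\mu-\kappa(\Pi^\mu)^2+q_0$ with $\Pi_T^\mu=q_T$. By comparison, it exists on $[0,T]$ and $0\le\Pi^\mu\le e^{2|a|T}(q_T+q_0T)$. The function $\zeta\triangleq\Lambda y-\Pi^\mu y$ satisfies
\[
-\dot\zeta=(a-\kappa\Pi^\mu)\zeta+\Pi^\mu F,\quad\zeta_T=0,\qquad\quad \dot y=(a-\mu-\kappa\Pi^\mu)y-\kappa\zeta+F .
\]
Solving first for $\zeta$ and then for $y$ gives $\sup_t|y_t|^2\le C\int_0^T|F_t|^2\diff t$, uniformly in $\mu$. Summing over the coordinates yields $\nn y_2\le C\nn F_2$.

If instead $y=f+\cJ_N\cU y$, apply this estimate to $y-f$ with $F=\cU f$. It follows that $I-\cJ_N\cU$ is invertible, with inverse bounded by $C$ in $\nn\cdot_2$.

\emph{Step 2: the case $\rho=2$.} Given $f\in\mathbf X_N$, put
\[
y\triangleq(I-\cJ_N\cU)^{-1}f,\qquad F\triangleq\cV\G y,\qquad z\triangleq(I-\cB)^{-1}\cJ F .
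\]
By Step 1 and Theorem \ref{thm:limit}, $\nn y_2+\|F\|_\W+\|z\|_\W\le C\nn f_2$. Since $G^{[N]}=P_N\G$,
\[
(I-\cB_N)(y+P_Nz)=f+(P_N\cJ-\cJ_NP_N)F+(P_N\cB-\cB_NP_N)z .
\]
By \eqref{eq:commute}, the last two terms together have norm at most $Ch\nn f_2\le\frac12\nn f_2$. A Neumann series turns the bounded linear map $f\mapsto y+P_Nz$ into a right inverse of $I-\cB_N$ with norm at most $C$. A surjective $I-\cB_N$ is invertible, so this is the inverse.

\emph{Step 3: the case $\rho>2$.} Let $y=f+\cB_Ny$ and $h\le\tau\le T$. Split the integral defining $\cJ_N$ at $u=\tau$. By \eqref{eq:contract} and \eqref{eq:ultra},
\[
\nn y_\rho\le\nn f_\rho+C\tau\nn y_\rho+C\tau^{-p/4}\nn y_2 .
\]
Fix $\tau$ with $C\tau\le\frac12$ and use Step 2.

\emph{Step 4: the path $\hat x$.} The bound on $\nn{\hat x}_\infty$ follows from $\nn{f^N}_\infty\le C$. Moreover
\[
(I-\cB_N)(\hat x-P_N\m)=f^N-P_Nf^0+(\cB_NP_N-P_N\cB)\m .
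\]
By Lemma \ref{lem:consistency} and \eqref{eq:commute}, both the right side and $P_N\m-\m$ are at most $Ch$ in $\nn\cdot_s$.
\end{proof}

The matrix $D$ need not be small, but it becomes small after smoothing. For $\rho\in\{2,\infty\}$ define
\[
Z_\rho\triangleq\int_0^T\!\!\int_0^T\|S_N(t)DS_N(u)\|_{\infty\to\rho}\diff t\diff u,\qquad d_{(2)}\triangleq\bar d,\quad d_{(\infty)}\triangleq d_{\min},
\]
where $\|\cdot\|_{\infty\to\rho}$ is the operator norm from $(\R^N,\|\cdot\|_\infty)$ to $(\R^N,\|\cdot\|_\rho)$. Put
\[
\vartheta\triangleq\min\{1,3/p\}.
\]

\begin{proposition}\label{prop:conc}
Let $\rho\in\{2,\infty\}$, and let $f\in\mathbf X_N$ be deterministic with $\nn f_\infty\le1$. For all real $n\ge16$, with $C$ independent of $n$ and $f$,
\[
\big\|Z_\rho+\nn{\cJ_NDf}_\rho\big\|_{L^n(\Pz)}\le C\Big(h+\Big(\frac n{Nd_{(\rho)}}\Big)^{\vartheta/2}\Big).
\]
\end{proposition}
\begin{proof}
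See Appendix \ref{app:conc}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:local} and \ref{as:data} hold, and let $T$ be regular. There are $C,c_*,N_0>0$ such that the following holds for all $N\ge N_0$ and all out-degrees $d_q\ge1$.
\begin{enumerate}
\item \textbf{Solvability.} The network system \eqref{eq:network} has a unique solution on an event $\Omega_N$ with $\Pz(\Omega_N)\ge1-e^{-c_*N\bar d}$.
\item \textbf{Tracking error.} If $2e^{-c_*N\bar d}\le\delta<1$, each of the bounds
\begin{align}
\sup_{t\in[0,T]}\|\e_t^N\|_{L^2}&\le C\Big(h+\Big(\frac{\ln(2/\delta)}{N\bar d}\Big)^{\vartheta/2}\Big),\label{eq:L2}\\
\sup_{t\in[0,T]}\|\e_t^N\|_{L^s}&\le C\Big(h+\Big(\frac{\ln(2/\delta)}{Nd_{\min}}\Big)^{\vartheta/2}\Big)\label{eq:Ls}
\end{align}
holds on a subset of $\Omega_N$ of probability at least $1-\delta$.
\end{enumerate}
In particular, for nearest-neighbor range and fixed $\delta$, the bound \eqref{eq:L2} is $\mathcal O(N^{-1/p}+(N\bar d)^{-1/2})$ in every dimension.
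\end{theorem}

\begin{proof}
We prove stability in the supremum norm, in which $M$ is a contraction for every realization of the links. Suppose that $y,F\in\mathbf X_N$ satisfy
\begin{equation}\label{eq:y}
y=\cJ_N\xi,\qquad \xi\triangleq(\cU+\cV M)y+F .
\end{equation}
Then $\nn\xi_\infty\le C(\nn y_\infty+\nn F_\infty)$, and
\[
(I-\cB_N)y=\cJ_N\cV Dy+\cJ_NF=\cJ_N\cV D\cJ_N\xi+\cJ_NF .
\]
Because $\cV$ commutes with each matrix $S_N(t)$,
\[
\nn{\cJ_N\cV D\cJ_N\xi}_\rho\le C\int_0^T\nn{S_N(t)D\cJ_N\xi}_\rho\diff t\le CZ_\rho\nn\xi_\infty .
\]
Lemma \ref{lem:stable} now gives a constant $C_1$ such that, for $\rho\in\{2,\infty\}$,
\begin{equation}\label{eq:apriori}
\nn y_\rho\le C_1Z_\rho\big(\nn y_\infty+\nn F_\infty\big)+C_1\nn{\cJ_NF}_\rho .
\end{equation}

\emph{Solvability.} Let $h\le\tau\le T$. The integrand of $Z_\infty$ is at most $2$. For $t\ge\tau$, write $S_N(t)=S_N(\tau)S_N(t-\tau)$ and apply \eqref{eq:ultra}. This gives
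\[
Z_\infty\le2T\tau+C\tau^{-p/4}Z_2 .
\]
Choose first $\tau$ and then $z_*>0$, both independent of $N$, so that $C_1Z_\infty\le\frac12$ on
\[
\Omega_N\triangleq\{Z_2\le z_*\}.
\]
Apply Proposition \ref{prop:conc} with $n=c_*N\bar d$. For small $c_*$ and large $N$ it gives $\|Z_2\|_{L^n(\Pz)}\le z_*/e$. By Markov's inequality, $\Pz(\Omega_N^c)\le e^{-n}$.

On $\Omega_N$, inequality \eqref{eq:apriori} with $\rho=\infty$ gives
\begin{equation}\label{eq:sup}
\nn y_\infty\le C\nn F_\infty .
\end{equation}
Taking $F=0$ shows that $I-\cJ_N(\cU+\cV M)$ is injective, hence invertible. By \eqref{eq:fixed}, the network system has a unique solution.

\emph{Tracking error.} The difference $y=x-\hat x$ satisfies \eqref{eq:y} with $F=D\cV\hat x$. The path $\cV\hat x$ is deterministic and bounded by $C$, so $\nn F_\infty\le C$. Inserting \eqref{eq:sup} in \eqref{eq:apriori}, we obtain on $\Omega_N$
\[
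\nn{x-\hat x}_\rho\le C\big(Z_\rho+\nn{\cJ_ND\cV\hat x}_\rho\big).
\]
Use Proposition \ref{prop:conc} and Markov's inequality with $n=\max\{16,\ln(2/\delta)\}$. Outside an event of probability at most $\delta/2$, the right side is at most $C(h+(\ln(2/\delta)/(Nd_{(\rho)}))^{\vartheta/2})$. Also $\Pz(\Omega_N^c)\le\delta/2$, and $\nn{\hat x-\m}_2\le\nn{\hat x-\m}_s\le Ch$. Thus $\rho=2$ gives \eqref{eq:L2} and $\rho=\infty$ gives \eqref{eq:Ls}.

For the last assertion, note that $\vartheta=1$ if $p\le3$, and $(N\bar d)^{-\vartheta/2}\le N^{-3/(2p)}$ if $p\ge4$.
\end{proof}

\section{Sharpness of the Error Bounds}\label{sec:lower}

Lower bounds need a non-degeneracy condition, since the error vanishes when $\bar{\mathbf x}_0$ is constant.

\begin{assumption}\label{as:nondeg}
$\inf K>0$, and $(\cV\m)_t$ is non-constant on $\M$ for some $t$.
\end{assumption}

The second condition holds, for instance, if $\bar{\mathbf x}_0$ is non-constant, $c\ne0$ and $c+\kappa Hq_T\ne0$. Indeed, $\cV y=0$ then forces $y_T=0$, and hence $y=0$ by Gr\"onwall's inequality. Apply this to $y_t=\m_t(\alpha)-\m_t(\alpha')$.

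Let $E_N$ be the orthogonal projection of $L^2$ onto step functions.

\begin{lemma}\label{lem:step}
If $f\in H^1$ is non-constant, then $\liminf_NN^{1/p}\|f-E_Nf\|_2>0$.
\end{lemma}

\begin{proof}
Put $\ell=N^{-1/p}$. The balls $B(\alpha_q,2\delta_N)$ have bounded overlap. The Poincar\'e inequality on them gives $\|\varphi-E_N\varphi\|_2\le C\ell\|\nabla\varphi\|_2$ for all $\varphi\in H^1$.

In normal coordinates at $\alpha_q$, a slab of width $\epsilon\ell$ meets $A_q$ in volume at most $C\epsilon/N$. For a small fixed $\epsilon$ this is at most half of the cell. For smooth $\varphi$, Taylor's formula therefore gives
\[
\inf_{\lambda\in\R}\|\varphi-\lambda\|_{L^2(A_q)}\ge N^{-1/2}\big(C^{-1}\ell|\nabla\varphi(\alpha_q)|-C\ell^2\|\varphi\|_{C^2}\big).
\]
Hence $\liminf\ell^{-1}\|\varphi-E_N\varphi\|_2\ge C^{-1}\|\nabla\varphi\|_2$. Together the two bounds give
\[
\liminf\ell^{-1}\|f-E_Nf\|_2\ge C^{-1}\|\nabla\varphi\|_2-C\|\nabla(f-\varphi)\|_2 .
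\]
This is positive when $\varphi$ is close to $f$ in $H^1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:local}, \ref{as:data} and \ref{as:nondeg} hold, and let $T$ be regular.
\begin{enumerate}
\item \textbf{Typical error.} For each $\delta\in(0,1)$ there are $c_\delta,N_\delta>0$ such that, for $N\ge N_\delta$ and all out-degrees,
\[
\Pz\Big(\Omega_N\cap\Big\{\nn{\e^N}_2\ge c_\delta\big(N^{-1/p}+(N\bar d)^{-1/2}\big)\Big\}\Big)\ge1-\delta .
\]
\item \textbf{Tail.} For each $c_0\ge1$ there are $c_1,\delta_1,N_1>0$ such that, if $N\ge N_1$, $\bar d\le c_0d_{\min}$ and $e^{-c_1N\bar d}\le\delta\le\delta_1$, then
\[
\Pz\Big(\Omega_N\cap\Big\{\nn{\e^N}_2\ge c_1\Big(N^{-1/p}+\sqrt{\ln(1/\delta)/(N\bar d)}\Big)\Big\}\Big)\ge\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Assumption \ref{as:nondeg}, some $\m_t$ is non-constant. Since $x_t$ is a step function, Lemma \ref{lem:step} gives
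\begin{equation}\label{eq:detlower}
\nn{\e^N}_2\ge C^{-1}N^{-1/p}\qquad\text{on }\Omega_N .
\end{equation}
It remains to obtain the terms that contain $\bar d$.

Choose $t_0$ such that $F\triangleq\int_0^{t_0}(\cV\m)_t\diff t$ is non-constant. Put $f\triangleq E_NF$ and
\[
Y\triangleq\langle\pi,Mf\rangle=\sum_{q,l}\frac{\pi_q}{Nd_q}f_{L_l^q},\qquad \Xi\triangleq\|M^\top\pi\|_2 .
\]
Since $\langle\pi,\mathbb T_Nv\rangle=0$ for all $v$, the network system gives
\[
\langle\pi,x_{t_0}-x_0\rangle=\chi_{t_0}+\int_0^{t_0}\Big(\langle\pi,(\cU x)_t\rangle+\langle M^\top\pi,(\cV x)_t\rangle\Big)\diff t .
\]
Substitute $x=E_N\m+E_N\e^N$. Among the terms without $\e^N$, the only random one is $Y$. So there is a deterministic number $y_N$ with
\begin{equation}\label{eq:test}
|Y-y_N|\le C(1+\Xi)\nn{\e^N}_2\qquad\text{on }\Omega_N .
\end{equation}
Each entry $(M^\top\pi)_k=\sum_{q,l}\pi_qd_q^{-1}\mathbf 1_{\{L_l^q=k\}}$ has mean and variance at most $C$. Hence $\E\Xi^2\le C$. Let $\varsigma_q^2\triangleq\operatorname{Var}(f_{L_1^q})$. Because $G^{[N]}_{qk}\ge N^{-1}\inf K$ and $f\to F$ in $L^2$,
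\begin{equation}\label{eq:var}
\varsigma_q^2\asymp1,\qquad\operatorname{Var}Y\asymp(N\bar d)^{-1}.
\end{equation}

\emph{Part 1.} The summands of $Y$ are independent and bounded by $C/N$. By the Berry--Esseen theorem, the distribution function of $Y$ is uniformly within $CN^{-1}(\operatorname{Var}Y)^{-1/2}$ of that of the normal law with the same mean and variance. Thus for $\epsilon\in(0,1)$,
\[
\Pz\big(|Y-y_N|\le\epsilon(N\bar d)^{-1/2}\big)+\Pz(\Xi>1/\epsilon)\le C\big(\epsilon+(\bar d/N)^{1/2}\big).
\]
Fix $\epsilon$ with $2C\epsilon\le\delta/2$, and take $N$ so large that $\Pz(\Omega_N^c)\le\delta/2$. If $\bar d\le\epsilon^2N$, then \eqref{eq:test} gives $\nn{\e^N}_2\ge C^{-1}\epsilon^2(N\bar d)^{-1/2}$ with probability at least $1-\delta$. If $\bar d>\epsilon^2N$, then $(N\bar d)^{-1/2}\le\epsilon^{-1}N^{-1/p}$, and \eqref{eq:detlower} suffices.

\emph{Part 2.} We change the law of the links. For $\epsilon>0$, put $\epsilon_q\triangleq\epsilon\bar d/d_q\le c_0\epsilon$. Under $\mathbb Q^\pm$, let the links be independent with
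\[
\mathbb Q^\pm(L_l^q=k)=G_{qk}^{[N]}\big(1\pm\epsilon_q(f_k-(G^{[N]}f)_q)\big).
\]
For $\epsilon\le\epsilon_0(c_0)$ the last factor lies in $[0,2]$, so these are probability laws. Under both, $\operatorname{Var}Y\le C/(N\bar d)$ and $\Xi$ has second moment at most $C$. The mean of $Y$ is shifted by $\pm N^{-1}\sum_q\pi_q\epsilon_q\varsigma_q^2$, which has size at least $\epsilon/C$. For one of the two laws, denoted $\mathbb Q$, the mean is therefore at distance at least $\epsilon/C$ from $y_N$.

By Chebyshev's inequality there is $C_2$ such that the event
\[
\Omega'\triangleq\{|Y-y_N|\ge\epsilon/C_2,\ \Xi\le C_2\}
\]
has $\mathbb Q(\Omega')\ge\frac12$ whenever $N\bar d\epsilon^2\ge C_2$. The Cauchy--Schwarz inequality then gives
\[
\tfrac14\le\Pz(\Omega')\,\E\Big[\Big(\frac{\mathrm d\mathbb Q}{\mathrm d\Pz}\Big)^2\Big]=\Pz(\Omega')\prod_q(1+\epsilon_q^2\varsigma_q^2)^{d_q}\le\Pz(\Omega')\,e^{C_3N\bar d\epsilon^2}.
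\]
Take $\epsilon^2=\ln(1/\delta)/(2C_3N\bar d)$. For small $\delta_1$ and small $c_1\le c_*$, both conditions on $\epsilon$ hold, $\Pz(\Omega')\ge\sqrt\delta/4\ge2\delta$, and $\Pz(\Omega_N^c)\le\delta$. On $\Omega'\cap\Omega_N$, \eqref{eq:test} gives $\nn{\e^N}_2\ge\epsilon/C$. Combine this with \eqref{eq:detlower}, and decrease $c_1$ if necessary.
\end{proof}

The backward equation contains no diffusion, so the adjoint variable retains the sampling error of each node. This error can be corrected explicitly. Define
\[
\tilde\theta\triangleq\Lambda(P_N\m-HMP_N\m-\eta\mathbf 1).
\]
Node $q$ can compute $\tilde\theta^q$ from the limit $\m$ and its own links.

\begin{proposition}\label{prop:adjoint}
Let the hypotheses of Theorem \ref{thm:main} hold with $s=\infty$.
\begin{enumerate}
\item On the event where \eqref{eq:Ls} holds, $\nn{\theta-\tilde\theta}_\infty$ obeys the same bound with a larger $C$.
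\item Suppose that $H\ne0$, $\inf K>0$ and $\bar d(h^2+N^{-1})\to0$. Fix $t$ such that $(\Lambda\m)_t$ is non-constant. Then $\|\theta_t-\Theta_t\|_2\asymp\bar d^{-1/2}$ with probability tending to one, with constants that may depend on $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 follows from $\theta-\tilde\theta=\Lambda(I-HM)(x-P_N\m)$, because $M$ is stochastic and $\nn{P_N\m-\m}_\infty\le Ch$.

For Part 2, put $f\triangleq P_N(\Lambda\m)_t$. We have $MP_N-\G=DP_N+P_N\G(P_N-I)+(P_N-I)\G$. So Lemma \ref{lem:consistency} gives $\|\tilde\theta_t-\Theta_t+HDf\|_2\le Ch$. By Part 1, $\|\theta_t-\Theta_t+HDf\|_2$ is $\mathcal O(h+N^{-1/2})=o(\bar d^{-1/2})$ in probability.

As in \eqref{eq:var}, $\E\|Df\|_2^2\asymp1/\bar d$. The entries of $Df$ are independent and bounded, so
\[
\operatorname{Var}\|Df\|_2^2\le CN^{-2}\sum_q\E(Df)_q^2\le\frac C{N\bar d}=o(\bar d^{-2}).
\]
Chebyshev's inequality completes the proof.
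\end{proof}

In the setting of Part 2, with logarithmic degrees, $(\log N)^{-1/2}$ is thus the exact order of the adjoint error.

\section{Conclusion}

For local graphs of nearest-neighbor range and regular horizons, and under Assumptions \ref{as:local}--\ref{as:nondeg}, the state error has exact order $N^{-1/p}+(N\bar d)^{-1/2}$ in probability. For $p\ge2$, one long-range link per node therefore gives the same rate as a dense network.

Two questions are left open. For $p\ge4$, our upper and lower bounds agree in $N$ and $\bar d$ but not in their dependence on very small $\delta$. For local graphs with $r_N\gg N^{-1/p}$, such as those of Remark \ref{rem:examples}, we have not shown that the term $h=r_N$ is optimal.

\appendix

\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

Let $R\ge1$ be a constant to be chosen, put $\tau\triangleq Rh^2$, and take $N$ so large that $\tau\le1$. We first bound the mollified kernel
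\[
\Psi(t)\triangleq\sup_{\beta\in\M}\|S_N(t)P_N\hk_\tau(\cdot,\beta)\|_\infty .
\]
The function $\Psi$ is bounded and nonincreasing. For $\tau'>\tau$, the function $\hk_{\tau'}(\cdot,\beta)$ is an average of the functions $\hk_\tau(\cdot,\beta')$. Hence
\begin{equation}\label{eq:mix}
\|S_N(t)P_N\hk_{\tau'}(\cdot,\beta)\|_\infty\le\Psi(t).
\end{equation}
By \eqref{eq:taylor} and \eqref{eq:large}, for $0\le u\le T$ we have, entry by entry,
\[
|\mathcal R_N\hk_{\tau+u}(\cdot,\beta)|\le Ch(\tau+u)^{-3/2}P_N\hk_{\Gamma(\tau+u)}(\cdot,\beta),
\]
with $C$ independent of $R$. Insert this in \eqref{eq:duhamel} with $\psi=\hk_\tau(\cdot,\beta)$.

For $u\le t/2$, the entries of $S_N(t-u)P_N\hk_{\Gamma(\tau+u)}(\cdot,\beta)$ are at most $\Psi(t/2)$, by \eqref{eq:mix}. For $u\ge t/2$ they are at most $Ct^{-p/2}$, by \eqref{eq:gauss}. Also $P_NS(t)\psi\le Ct^{-p/2}$, and $h\int_0^\infty(\tau+u)^{-3/2}\diff u=2R^{-1/2}$. Therefore
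\[
\Psi(t)\le C_0t^{-p/2}+C_0R^{-1/2}\Psi(t/2),\qquad0<t\le T,
\]
with $C_0$ independent of $R$. Fix $R$ with $2^{p/2}C_0R^{-1/2}\le\frac12$. The finite number $\Psi^*\triangleq\sup_{t\le T}t^{p/2}\Psi(t)$ satisfies $\Psi^*\le C_0+\frac12\Psi^*$. Thus $\Psi(t)\le2C_0t^{-p/2}$.

It remains to remove the mollification. Expanding the exponential gives $S_N(t/2)=e^{-\gamma w_Nt/2}I+BQ$, where $B$ is substochastic and commutes with $Q$. So
\[
S_N(t)=e^{-\gamma w_Nt/2}S_N(t/2)+BS_N(t/2)Q .
\]
By \eqref{eq:degree} and \eqref{eq:gauss}, $NQ_{kj}\le Ch^{-p}\mathbf 1_{\{d_g(\alpha_k,\alpha_j)\le h\}}\le C\hk_\tau(\alpha_k,\alpha_j)$. It follows that
\[
NS_N(t)_{ij}\le Ne^{-\gamma w_Nt/2}+C\Psi(t/2).
\]
For $t\ge h$, the first term is at most $Ne^{-\gamma C_w/(2h)}\le1\le Ct^{-p/2}$, because $h\ln N\to0$. This proves the kernel bound. Finally, Jensen's inequality gives $|(S_N(t)v)_i|^\rho\le\sum_jS_N(t)_{ij}|v_j|^\rho\le Ct^{-p/2}\|v\|_\rho^\rho$. \qed

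\section{Proof of Lemma \ref{lem:consistency}}\label{app:consistency}

Let $\|f\|_{W_s}\le1$ and $f^h\triangleq S(h^2)f$. We first show that $f$ may be replaced by $f^h$. For $u\le h^2$ and $\varphi\in L^s$,
\[
\|P_NS(u)\varphi\|_s\le C(h^2/u)^{p/(2s)}\|\varphi\|_s .
\]
This is clear for $s=\infty$. For $s<\infty$, Jensen's inequality and \eqref{eq:small} give
\[
|S(u)\varphi(\alpha_q)|^s\le C(h^2/u)^{p/2}\big(S(\Gamma h^2)|\varphi|^s\big)(\alpha),\qquad\alpha\in A_q,
\]
and we integrate in $\alpha$. Now $f^h-f=\frac\gamma2\int_0^{h^2}S(u)\Delta_gf\diff u$ pointwise, and $p/(2s)<1$. Hence
\[
\|f^h-f\|_s+\|P_N(f^h-f)\|_s\le Ch^2 .
\]
The same holds with $S(t)f$ in place of $f$. By \eqref{eq:contract}, it thus suffices to bound the two terms of the lemma by $Ch$ with $f^h$ in place of $f$.

Write $f=\int_0^\infty e^{-u}S(u)\varphi\diff u$, where $\varphi\triangleq f-\frac\gamma2\Delta_gf$ and $\|\varphi\|_s\le C$. Let $\omega_k(t)\in\R^N$ have entries $\sup_{B(\alpha_q,h)}|\nabla^kS(t)f|$. For $t\ge h^2$ and $\alpha\in A_q$, \eqref{eq:large} gives
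\[
\omega_k(t)_q\le C\int_0^\infty e^{-u}((t+u)\wedge1)^{-k/2}\big(S(\Gamma(t+u))|\varphi|\big)(\alpha)\diff u .
\]
Take $L^s$ norms in $\alpha$. For $h^2\le t\le T+1$ we obtain
\[
\|\omega_1(t)\|_s\le C,\qquad\sum_{k=1}^3\|\omega_k(t)\|_s\le Ct^{-1/2}.
\]
The first bound gives $\|f^h-P_Nf^h\|_s\le Ch$. The second, with \eqref{eq:contract}, \eqref{eq:taylor} and \eqref{eq:duhamel}, gives
\[
\|S_N(t)P_Nf^h-P_NS(t)f^h\|_s\le Ch\int_0^t(u+h^2)^{-1/2}\diff u\le Ch .
\]
This proves the lemma. \qed

\section{Concentration of the Smoothed Sampling Operator}\label{app:conc}

We use the following case of \cite[Theorem 3.5]{Pin}. If $X_j$ are independent centered random vectors in a separable Hilbert space and $\|X_j\|\le b_j$, then $\Pz(\|\sum_jX_j\|\ge u)\le2\exp(-u^2/(2\sum_jb_j^2))$. Integrating the tail gives, for $n\ge1$,
\begin{equation}\label{eq:pinelis}
\Big(\E\Big\|\sum_jX_j\Big\|^n\Big)^{1/n}\le C\Big(n\sum_jb_j^2\Big)^{1/2}.
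\end{equation}
Let $\mathcal H$ be a finite-dimensional Hilbert space. For $\psi\in\mathcal H^N$, let $\|\psi\|_\rho$ be the $\rho$-norm of the vector $(\|\psi_q\|_{\mathcal H})_q$. Fix $n\ge16$ and $\rho\in\{2,\infty\}$, and put $\varepsilon\triangleq(n/(Nd_{(\rho)}))^{1/2}$.

\begin{lemma}\label{lem:hilbert}
If $\psi\in\mathcal H^N$ is deterministic and $2h\le t\le T$, then
\[
\big(\E\|S_N(t)D\psi\|_\rho^n\big)^{1/n}\le C\varepsilon\,t^{-7p/24}\|\psi\|_\infty,
\]
with $C$ independent of $n$ and $\mathcal H$.
\end{lemma}

\begin{proof}
Let $\|\psi\|_\infty\le1$. The vectors $\zeta_{ql}\triangleq\psi_{L_l^q}-\E\psi_{L_l^q}$ are independent, centered and bounded by $2$, and
\[
(S_N(t)D\psi)_i=\sum_{q,l}d_q^{-1}S_N(t)_{iq}\zeta_{ql}.
\]
By Lemma \ref{lem:kernel} and \eqref{eq:contract}, both $\sum_iS_N(t)_{iq}^2$ and $\sum_qS_N(t)_{iq}^2$ are at most $CN^{-1}t^{-p/2}$ for $t\ge h$.

For $\rho=2$, apply \eqref{eq:pinelis} in $(\mathcal H^N,\|\cdot\|_2)$. Here $b_{ql}^2\le Cd_q^{-2}N^{-2}t^{-p/2}$, so $\sum b_{ql}^2\le Ct^{-p/2}/(N\bar d)$. This gives the bound $C\varepsilon t^{-p/4}\le C\varepsilon t^{-7p/24}$.

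For $\rho=\infty$, apply \eqref{eq:pinelis} in $\mathcal H$ to each entry of $S_N(t/2)D\psi$. Here $\sum b_{ql}^2\le Ct^{-p/2}/(Nd_{\min})$. Since $n\ge12$,
\[
\E\|S_N(t/2)D\psi\|_{12}^n\le\E\|S_N(t/2)D\psi\|_n^n\le(C\varepsilon t^{-p/4})^n .
\]
By \eqref{eq:ultra}, the remaining factor $S_N(t/2)$ has norm at most $Ct^{-p/24}$ from $\|\cdot\|_{12}$ to $\|\cdot\|_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
We use $\min\{2,y\}\le2y^\vartheta$ for $y\ge0$, and $p\vartheta\le3$.

\emph{The term $Z_\rho$.} Let $t,u\in[2h,T]$. Take $\mathcal H=(\R^N,\|\cdot\|_2)$ and $\psi_k\triangleq(NS_N(u)_{kj})_j$. Then $(S_N(u)v)_k=\langle\psi_k,v\rangle$, and $\|\psi\|_\infty\le Cu^{-p/4}$ by Lemma \ref{lem:kernel}. The Cauchy--Schwarz inequality and the trivial bound give
\[
\|S_N(t)DS_N(u)\|_{\infty\to\rho}\le\min\{2,\|S_N(t)D\psi\|_\rho\}.
\]
By Lemma \ref{lem:hilbert}, the $L^n(\Pz)$ norm of the left side is at most
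\[
\min\{2,C\varepsilon t^{-7p/24}u^{-p/4}\}\le C\varepsilon^\vartheta t^{-7/8}u^{-3/4},
\]
which is integrable on $[0,T]^2$. The region $t\wedge u\le2h$ contributes at most $8Th$. Minkowski's inequality gives $\|Z_\rho\|_{L^n(\Pz)}\le C(h+\varepsilon^\vartheta)$.

\emph{The term $\cJ_NDf$.} Lemma \ref{lem:hilbert} with $\mathcal H=\R$ gives, in the same way,
\begin{equation}\label{eq:onetime}
\big(\E\|S_N(u)Df_\tau\|_\rho^n\big)^{1/n}\le C\varepsilon^\vartheta u^{-7/8},\qquad 2h\le u\le T,\quad0\le\tau\le T .
\end{equation}
Put $u_k\triangleq2^{-k}T$ for $k\ge1$. The intervals $[u_k,2u_k]$ with $u_k\ge2h$ cover $[4h,T]$. On each of them, $\|S_N(u)v\|_\rho\le C\|S_N(u_k)v\|_\rho$ by \eqref{eq:contract}. H\"older's inequality therefore gives, for every $t\in[0,T]$,
\[
\|(\cJ_NDf)_t\|_\rho\le8h+C\sum_{k:\,u_k\ge2h}u_k^{1-1/n}\Big(\int_0^T\|S_N(u_k)Df_\tau\|_\rho^n\diff\tau\Big)^{1/n}.
\]
The right side does not depend on $t$. By \eqref{eq:onetime} and Fubini's theorem, its $L^n(\Pz)$ norm is at most
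\[
8h+C\varepsilon^\vartheta\sum_{k\ge1}2^{-k(1/8-1/n)}\le C(h+\varepsilon^\vartheta),
\]
because $n\ge16$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ans} P. M. Anselone. \emph{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}. Prentice-Hall, 1971.

\bibitem{ACL} A. Aurell, R. Carmona and M. Lauri\`ere. Stochastic graphon games: II. The linear-quadratic case. arXiv:2105.12320.

\bibitem{Bal} G. Bal. Central limits and homogenization in random media. arXiv:0710.0363.

\bibitem{Bol} E. Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10 (1982), 672--688.

\bibitem{CH} P. E. Caines and M. Huang. Graphon mean field games and their equations. \emph{SIAM J. Control Optim.} 59 (2021), 4373--4399.

\bibitem{CW} X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383.

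\bibitem{DHH} P. Dondl, M. Heida and S. Hermann. Non-local homogenization limits of discrete elastic spring network models with random coefficients. arXiv:2411.08623.

\bibitem{FOP} R. Figari, E. Orlandi and G. Papanicolaou. Mean field and Gaussian approximation for partial differential equations with random coefficients. \emph{SIAM J. Appl. Math.} 42 (1982), 1069--1077.

\bibitem{GCH} S. Gao, P. E. Caines and M. Huang. LQG graphon mean field games: analysis via graphon invariant subspaces. arXiv:2004.00679.

\bibitem{GL} G. Gigante and P. Leopardi. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. \emph{Discrete Comput. Geom.} 57 (2017), 419--430.

\bibitem{Hsu} E. P. Hsu. Estimates of derivatives of the heat kernel on a compact Riemannian manifold. \emph{Proc. Amer. Math. Soc.} 127 (1999), 3739--3744.

\bibitem{HC} M. Huang and P. E. Caines. Mean field games: large sparse network limits and Laplexion dynamics. arXiv:2611.22950.

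\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{IS} T. Isele and E. Sch\"oll. Effect of small-world topology on wave propagation on networks of excitable elements. arXiv:1408.5731.

\bibitem{KHK} B. Kozma, M. B. Hastings and G. Korniss. Diffusion processes on small-world networks with distance-dependent random-links. arXiv:0704.2564.

\bibitem{LS} D. Lacker and A. Soret. A case study on stochastic games on large graphs in mean field and sparse regimes. arXiv:2005.14102.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LY} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156 (1986), 153--201.

\bibitem{Med} G. S. Medvedev. The nonlinear heat equation on W-random graphs. arXiv:1305.2167.

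\bibitem{NT1} E. Neuman and S. Tuschmann. Stochastic graphon games with memory. arXiv:2411.05896.

\bibitem{NT2} E. Neuman and S. Tuschmann. Stochastic games on large sparse graphs. arXiv:2602.15557.

\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{RR} P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

\bibitem{Ste} S. Steinberg. Meromorphic families of compact operators. \emph{Arch. Rational Mech. Anal.} 31 (1968), 372--379.

\bibitem{Z} T. Zhang. Linear-quadratic mean field games with hybrid local-global interactions on manifolds. arXiv:2607.06742.

\end{thebibliography}
\end{document}
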